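\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pe}{\mathsf{P}_{\mathsf{e}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}
\title{Quasi-Perfect Codes for Symmetric Classical-Quantum Channels: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blasco Coll, Vazquez-Vilar and Fonollosa defined perfect and quasi-perfect codes for symmetric classical-quantum channels with finite-dimensional output, and stated that these codes attain the meta-converse bound. With the definition in their 2020 preprint the statement is false: we give a quasi-perfect code of three qubit states that is not optimal. For the same channels, we prove that their error probability formula holds if and only if some decoder lies between the open and the closed spheres of the codewords, and that the code then attains the meta-converse. The condition is met by perfect codes, by quasi-perfect codes whose open and closed spheres all commute or whose boundaries cover the remaining space uniformly, and by Bell codes on the noiseless, depolarizing and erasure channels. The proof is a short convexity argument in the plane and needs no optimality conditions for measurements.
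\end{abstract}

\section{Introduction}

At a fixed blocklength, the best code for a channel is rarely known. One way to identify it is to find a code that meets a converse bound exactly. Binary perfect and quasi-perfect codes do so on the binary symmetric channel. Vazquez-Vilar, Guill\'en i F\`abregas and Verd\'u \cite{VGV} extended these codes to symmetric discrete channels by shaping the spheres with an auxiliary distribution. They showed that the resulting codes attain the meta-converse of Polyanskiy, Poor and Verd\'u \cite{PPV}.

When the channel output is a quantum state, corresponding converse bounds are due to Hayashi and Nagaoka \cite{HN} and to Matthews and Wehner \cite{MW}. Blasco Coll, Vazquez-Vilar and Fonollosa \cite{BVF} carried quasi-perfect codes over to this setting, with spectral projectors as spheres. Their main result \cite[Ths.~3 and~4]{BVF} gives the error probability of such a code on a symmetric channel and identifies it with the meta-converse. Their argument builds a decoder from a partition of a basis and checks the Holevo--Yuen--Kennedy--Lax conditions \cite{Holevo,YKL} for it. It then evaluates the bound through the Neyman--Pearson lemma, a variational formula and a decomposition lemma for binary tests.

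In this work we give a shorter proof, which also shows that the hypothesis has to be changed. \emph{The result is false as stated in \cite{BVF}} (Example~1), so we do not prove that statement. For the same class of channels, Theorem~\ref{thm:main} proves all of its conclusions for the codes that we call \emph{tiling}, and shows that the error probability formula fails for every other code. Proposition~\ref{prop:tiling} shows that tiling codes include all perfect codes and the quasi-perfect codes that satisfy a commutation or a uniformity condition.\footnote{Statement and equation numbers refer to the preprint \cite{BVF}. As we recall it, the journal version \cite{BVFj} defines symmetry by unitary covariance and defines quasi-perfect codes by the uniformity condition in Proposition~\ref{prop:tiling}(b). We have not been able to check this against its text. We credit that condition and its decoder to \cite{BVFj}, and claim no priority for noticing that a stronger hypothesis is needed. Both definitions are covered here.}

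The idea is that a symmetric channel has a single testing region, a convex subset of the plane. A decoder gives $M$ points of this region, and their average has coordinates $1/M$ and the probability of correct decoding. The average lies on a supporting line exactly when all $M$ points do. The ingredients are known. Testing regions are studied in \cite{BG,Renes}, the averaging step has a classical counterpart in \cite[Th.~28 and Lem.~29]{PPV}, and comparing each decoder element with a spectral projector is the method of \cite[Lem.~4]{HN}.

Section~\ref{sec:qht} treats hypothesis testing and Section~\ref{sec:cq} the channel model. Section~\ref{sec:qp} contains the main theorem and the counterexample. Section~\ref{sec:bell} applies the theorem to Bell codes, and Section~\ref{sec:disc} concludes.

\subsection{Notation}

Operators act on a finite-dimensional complex Hilbert space $\Hc$ with identity $\id$. A \emph{state} is a positive semidefinite operator of unit trace, and a \emph{test} is an operator $T$ with $0\le T\le\id$. A \emph{POVM} is a finite family of tests that sum to $\id$. For self-adjoint $A$, we write $\{A>0\}$ and $\{A\ge0\}$ for the spectral projectors of its positive and its non-negative eigenvalues.

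\section{Quantum Hypothesis Testing}\label{sec:qht}

\subsection{Binary Hypothesis Testing}

The \emph{testing region} of two states is the set
\begin{equation}
\Rc(\rho_0,\rho_1)\triangleq\bigl\{\bigl(\tr(\rho_1T),\,\tr(\rho_0T)\bigr):0\le T\le\id\bigr\}\subseteq[0,1]^2 .
\end{equation}
It is compact and convex, being a linear image of the set of tests. The smallest type-I error probability with type-II error probability at most $\beta$ is
\begin{equation}
\alpha_\beta(\rho_0\|\rho_1)\triangleq\min\bigl\{1-b:(a,b)\in\Rc(\rho_0,\rho_1),\ a\le\beta\bigr\}.
\end{equation}
The following standard fact is all that we need about optimal tests.

\begin{lemma}\label{lem:test}
If $A$ is self-adjoint and $T$ is a test, then $\tr(AT)\le\tr(A\{A>0\})$, with equality if and only if $\{A>0\}\le T\le\{A\ge0\}$.
\end{lemma}
\begin{IEEEproof}
In an orthonormal eigenbasis $\{v_i\}$ of $A$, we have $\tr(AT)=\sum_i\lambda_iT_{ii}$ with $0\le T_{ii}\le1$. This gives the inequality. Equality means that $T_{ii}=1$ when $\lambda_i>0$ and $T_{ii}=0$ when $\lambda_i<0$. Since $\id-T\ge0$ and $T\ge0$, this says that $Tv_i=v_i$ and $Tv_i=0$, respectively. Equivalently, $T$ is $\{A>0\}$ plus a test supported on the kernel of $A$.
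\end{IEEEproof}

\subsection{Bayesian Multiple Hypothesis Testing}\label{sec:mary}

The argument in \cite{BVF} also invokes the next identity, which first appeared in \cite{VV}. Our main theorem does not use it. We include a direct proof, based on the perturbation argument of Barnett and Croke \cite{BC}.

Let the states $\tau_1,\dots,\tau_M$ have prior probabilities $p_1,\dots,p_M$, and let $\epsilon^\star$ be the minimum of $1-\sum_ip_i\tr(\tau_i\Pi_i)$ over POVMs. Put $\Tc\triangleq\diag(p_1\tau_1,\dots,p_M\tau_M)$ and $\Dc(\mu)\triangleq\frac1M\diag(\mu,\dots,\mu)$.

\begin{theorem}[{\cite[Th.~1]{VV}, \cite[Th.~1]{BVF}}]\label{thm:bayes}
We have $\epsilon^\star=\max_\mu\alpha_{1/M}(\Tc\|\Dc(\mu))$, where $\mu$ ranges over states.
\end{theorem}
\begin{IEEEproof}
Let $\{\Pi_i\}$ be an optimal POVM. The test $\diag(\Pi_1,\dots,\Pi_M)$ gives the point $(1/M,1-\epsilon^\star)$ of $\Rc(\Tc,\Dc(\mu))$. Hence $\alpha_{1/M}(\Tc\|\Dc(\mu))\le\epsilon^\star$ for every $\mu$.

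Let $\Lambda\triangleq\frac12\sum_ip_i(\tau_i\Pi_i+\Pi_i\tau_i)$. Fix an index $m$, a unit vector $v$ and $0<s<1$, and put $K=\id-s\ket v\bra v$. The operators $K\Pi_iK+\delta_{im}(\id-K^2)$ form a POVM with success probability
\[
1-\epsilon^\star+2s\bra v(p_m\tau_m-\Lambda)\ket v+O(s^2).
\]
Optimality forces $\Lambda\ge p_m\tau_m$ for all $m$. As $\tr\Lambda=1-\epsilon^\star>0$, the operator $\mu=\Lambda/(1-\epsilon^\star)$ is a state, and $\Tc\le M(1-\epsilon^\star)\Dc(\mu)$. For this state, $\tr(\Dc(\mu)T)\le1/M$ implies $\tr(\Tc T)\le1-\epsilon^\star$.
\end{IEEEproof}

\section{Classical-Quantum Channels}\label{sec:cq}

A channel assigns a state $W_x$ to each input $x\in\Xc$. A code is a list $\Cc=(x_1,\dots,x_M)$ of inputs, and we write $W_m$ for $W_{x_m}$. Its error probability with equiprobable messages is
\begin{equation}\label{eq:Pe}
\Pe(\Cc)\triangleq\min_{\{\Pi_m\}}\Bigl\{1-\frac1M\sum_{m=1}^M\tr(W_m\Pi_m)\Bigr\}.
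\end{equation}
The minimum is over POVMs, called decoders, and is attained by compactness.

For a finitely supported distribution $P$ on $\Xc$ and a state $\mu$, let\footnote{Allowing general distributions changes nothing below, since a compact convex set contains the mean of any distribution on it.}
\[
PW\triangleq\sum_xP(x)\ket x\bra x\otimes W_x,\qquad
P\otimes\mu\triangleq\sum_xP(x)\ket x\bra x\otimes\mu .
\]
The \emph{meta-converse} \cite{MW} is the bound
\begin{equation}\label{eq:meta}
\inf_P\sup_{\mu'}\alpha_{1/M}(PW\|P\otimes\mu')\le\Pe(\Cc).
\end{equation}
To prove it, let $P$ be the empirical distribution of the codewords and take an optimal decoder. Let $T_x$ be the average of the $\Pi_m$ with $x_m=x$. For every state $\mu'$, the test $\sum_x\ket x\bra x\otimes T_x$ gives the point $(1/M,1-\Pe(\Cc))$ of $\Rc(PW,P\otimes\mu')$.

\section{Quasi-Perfect Codes}\label{sec:qp}

For $t\in\mathbb R$ and a state $\mu$, the \emph{closed} and \emph{open spheres} around $x$ are
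\[
\Ec_x(t,\mu)\triangleq\{W_x-t\mu\ge0\},\qquad
\Ec^\bullet_x(t,\mu)\triangleq\{W_x-t\mu>0\}.
\]
We drop the arguments when they are fixed, and write $\Ec_m$ and $\Ec_m^\bullet$ for the spheres around $x_m$. Let
\[
F_x(t,\mu)\triangleq\tr(W_x\Ec_x),\qquad
F_x^\bullet(t,\mu)\triangleq\tr(W_x\Ec_x^\bullet),\qquad
G_x^\bullet(t,\mu)\triangleq\tr(\mu\Ec_x^\bullet).
\]

\begin{definition}[{\cite[Def.~1]{BVF}}]\label{def:sym}
The channel is \emph{symmetric} with respect to $\mu$ if, for every $t\in\mathbb R$, the number $F_x(t,\mu)$ has the same value $F(t,\mu)$ for all $x\in\Xc$.
\end{definition}

In particular, a channel is symmetric if its outputs are conjugate to one another by unitaries that commute with $\mu$.

\begin{definition}\label{def:codes}
With parameters $t$ and $\mu$, a code is
\begin{itemize}
\item \emph{perfect} if the $\Ec_m$ are mutually orthogonal and $\sum_m\Ec_m=\id$;
\item \emph{quasi-perfect} if the $\Ec_m^\bullet$ are mutually orthogonal and $\sum_m\Ec_m\ge\id$;
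\item \emph{tiling} if some decoder satisfies $\Ec_m^\bullet\le\Pi_m\le\Ec_m$ for all $m$.
\end{itemize}
\end{definition}

The first two notions are those of \cite[Def.~2]{BVF}. We first restate symmetry geometrically. For unitarily conjugate outputs as above, the next lemma is immediate.

\begin{lemma}\label{lem:region}
If the channel is symmetric with respect to $\mu$, then $\Rc(W_x,\mu)$ is the same set $\Rc$ for all $x$.
\end{lemma}
\begin{IEEEproof}
It suffices to show that the support function of $\Rc(W_x,\mu)$ does not depend on $x$. Its value in the direction $(-1,s)$ is
\[
g_x(s)=\max_{0\le T\le\id}\tr\bigl((sW_x-\mu)T\bigr),
\]
a convex function with $g_x(0)=0$. For $s>0$, Lemma~\ref{lem:test} shows that $T=\Ec_x(1/s,\mu)$ is a maximizer, so $F(1/s,\mu)$ is a subgradient of $g_x$ at $s$. Hence $g_x(s)=\int_0^sF(1/u,\mu)\,du$, whatever $x$ is. Replacing $T$ by $\id-T$ gives the value $1-s+g_x(s)$ in the direction $(1,-s)$. Up to scaling, the remaining directions have both coordinates non-negative or both non-positive. For these the maximum is at $(1,1)$ or at $(0,0)$.
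\end{IEEEproof}

By Lemma~\ref{lem:test}, for every $x$,
\begin{equation}\label{eq:h}
h\triangleq\max_{(a,b)\in\Rc}(b-ta)=F_x^\bullet(t,\mu)-t\,G_x^\bullet(t,\mu),
\end{equation}
and $(G_x^\bullet,F_x^\bullet)$ is the maximizer with the smallest $a$. So this point does not depend on $x$ either, and we call it $(G_\bullet,F_\bullet)$.

\begin{theorem}[Main theorem]\label{thm:main}
Let the channel be symmetric with respect to $\mu$, let $t\in\mathbb R$, and let $\Cc$ be any code with $M$ codewords. Then, for every $x\in\Xc$,
\begin{equation}\label{eq:chain}
1-F_\bullet(t,\mu)+t\Bigl(G_\bullet(t,\mu)-\frac1M\Bigr)
\le\alpha_{1/M}(W_x\|\mu)
\le\inf_P\sup_{\mu'}\alpha_{1/M}(PW\|P\otimes\mu')
\le\Pe(\Cc).
\end{equation}
The four quantities are all equal if and only if $\Cc$ is tiling with parameters $t$ and $\mu$. In that case no code with $M$ codewords has a smaller error probability.
\end{theorem}
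\begin{IEEEproof}
By \eqref{eq:h}, the leftmost quantity is $\Gamma\triangleq1-h-t/M$.

If $t\ge0$, every $(a,b)\in\Rc$ with $a\le1/M$ has $b\le h+t/M$, which is the first inequality. If $t<0$, then $h=1-t$ and $\Gamma\le0$, so that inequality is trivial.

For the second inequality, take $\mu'=\mu$. A test with diagonal blocks $T_y$, $y\in\Xc$, gives the point
\[
\sum_yP(y)\bigl(\tr(\mu T_y),\,\tr(W_yT_y)\bigr)
\]
of $\Rc(PW,P\otimes\mu)$. This is an average of points of $\Rc$, so it lies in $\Rc=\Rc(W_x,\mu)$. The third inequality is \eqref{eq:meta}.

Finally, every decoder has $\sum_m\tr(\mu\Pi_m)=1$, so its error probability equals
\begin{equation}\label{eq:gap}
\Gamma+\frac1M\sum_{m=1}^M\Bigl[h-\tr\bigl((W_m-t\mu)\Pi_m\bigr)\Bigr].
\end{equation}
By Lemma~\ref{lem:test}, the $m$-th bracket is non-negative, and vanishes exactly when $\Ec_m^\bullet\le\Pi_m\le\Ec_m$. Thus $\Pe(\Cc)=\Gamma$ if and only if $\Cc$ is tiling. Optimality follows because $\Gamma$ is the same for all codes with $M$ codewords.
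\end{IEEEproof}

Equality throughout \eqref{eq:chain} is the conclusion of \cite[Ths.~3 and~4]{BVF}. We now compare the hypotheses. When the $\Ec_m^\bullet$ are mutually orthogonal, let $I_\circ\triangleq\id-\sum_m\Ec_m^\bullet$ be the projector onto the space that they leave uncovered.

\begin{proposition}\label{prop:tiling}
Fix $t$ and $\mu$. Every tiling code is quasi-perfect. Conversely, a code is tiling in each of the following cases:
\begin{enumerate}
\item[(a)] it is perfect;
\item[(b)] the $\Ec_m^\bullet$ are mutually orthogonal and $\sum_m(\Ec_m-\Ec_m^\bullet)=c\,I_\circ$ for some $c>0$;
\item[(c)] it is quasi-perfect and $B\triangleq I_\circ\bigl(\sum_k\Ec_k\bigr)I_\circ$ commutes with every $\Ec_m$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Summing the tiling condition gives $\sum_m\Ec_m^\bullet\le\id\le\sum_m\Ec_m$. Projectors whose sum is at most $\id$ are mutually orthogonal, so the code is quasi-perfect.

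For the converse take, respectively,
\[
\Pi_m=\Ec_m,\qquad
\Pi_m=\Ec_m^\bullet+c^{-1}(\Ec_m-\Ec_m^\bullet),\qquad
\Pi_m=\Ec_m^\bullet+B^{-1}\Ec_m ,
\]
where $B$ is inverted on its support. In case (c) we have $B\ge I_\circ$, so $I_\circ$ is the support projector of $B$. Both $I_\circ$ and $B^{-1}$ are then functions of $B$ and commute with every $\Ec_m$. Therefore $B^{-1}\Ec_m\ge0$ and $\sum_mB^{-1}\Ec_m=B^{-1}B=I_\circ$. In all three cases $\Pi_m\ge\Ec_m^\bullet$ and $\sum_m\Pi_m=\id$. Since $\Pi_m\le\id$ and $\Pi_m$ vanishes on the kernel of $\Ec_m$, we also have $\Pi_m\le\Ec_m$.
\end{IEEEproof}

The first assertion and Theorem~\ref{thm:main} give the converse part of \cite[Th.~3]{BVF}: a code that is not quasi-perfect has $\Pe(\Cc)>\Gamma$. Case (c) applies to every quasi-perfect code whose open and closed spheres all commute. This includes the classical setting, where the $W_x$ and $\mu$ are diagonal. Without some additional hypothesis, however, a quasi-perfect code need not be optimal.

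\emph{Example 1 (Counterexample to \cite[Ths.~3 and~4]{BVF}):} Let the outputs be the pure states $W_x=\ket{\varphi_x}\bra{\varphi_x}$ of a qubit, and take $\mu=\id/2$ and $t=2$. The channel is symmetric, $\Ec_x^\bullet=0$ and $\Ec_x=W_x$. For $M=3$ we get $\Gamma=1/3$. With $\omega=e^{2\pi i/3}$, consider the code $\Cc$ given by
\[
\ket{\varphi_m}=\sqrt{2/3}\,\ket0+\omega^m\sqrt{1/3}\,\ket1,\qquad m=1,2,3 .
\]
It is quasi-perfect, because $\sum_m\Ec_m=\diag(2,1)\ge\id$. A decoder with $\Pi_m\le\Ec_m$ would have $\Pi_m=c_mW_m$ for scalars $c_m$. The two diagonal entries of $\sum_m\Pi_m=\id$ would then give $\sum_mc_m=3/2$ and $\sum_mc_m=3$. So $\Cc$ is not tiling, and $\Pe(\Cc)>1/3$.

In contrast, the code with states $(\ket0+\omega^m\ket1)/\sqrt2$ is tiling, with $\Pi_m=\frac23W_m$. Its error probability is $1/3$, and so are the two middle terms of \eqref{eq:chain}. Thus $\Cc$ is quasi-perfect, but it misses the meta-converse and is not optimal.

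The step of \cite{BVF} that fails is its Eq.~(58). That equation presupposes common eigenvectors of the operators $W_x-t\mu$, and here there are none. When these operators commute, case (c) applies.

\emph{Remark:} For $M\ge2$, the identity $\Pe(\Cc)=\alpha_{1/M}(W_x\|\mu)$ by itself forces $\Cc$ to be tiling for some $t$. Indeed, the average of the points $(\tr(\mu\Pi_m),\tr(W_m\Pi_m))$ of an optimal decoder is $(1/M,1-\Pe(\Cc))\in\Rc$. The identity places this point on the upper boundary of $\Rc$. That boundary is concave on $[0,1]$, so at $1/M$ it has a supporting line of finite slope $t$. For this $t$ we have $\Pe(\Cc)=\Gamma$. The classical counterpart is the converse in \cite[Th.~1]{VGV}.

\section{$N$-Qubit Channels and Bell Codes}\label{sec:bell}

The counterexample does not affect the applications in \cite[Sec.~V]{BVF}, which follow from a single computation. Let the inputs be the unit vectors $\varphi_x\in\mathbb C^d\subseteq\Hc$. Let $\Phi_x=\ket{\varphi_x}\bra{\varphi_x}$, and let $J$ project onto $\mathbb C^d$. For $0\le p\le1$, consider
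\begin{equation}\label{eq:noisy}
W_x=(1-p)\Phi_x+p\,\sigma .
\end{equation}
Here $\sigma=J/d$ for the depolarizing channel, and $\sigma=\ket e\bra e$ with a unit vector $e\perp\mathbb C^d$ for the erasure channel. The noiseless channel has $p=0$.

\begin{proposition}
For the channels \eqref{eq:noisy}, let $t=d(1-p)+p$ and $\mu=((1-p)J+p\sigma)/t$. Every code with $\sum_m\Phi_m=(M/d)J$ is tiling, attains the meta-converse, and has $\Pe(\Cc)=1-t/M$.
\end{proposition}
\begin{IEEEproof}
Unitaries of $\mathbb C^d$, extended by the identity, commute with $\mu$ and act transitively on the outputs. So the channel is symmetric. Since $W_x-t\mu=(1-p)(\Phi_x-J)\le0$, we have $\Ec_x^\bullet=0$, $h=0$ and $\Ec_x\ge\Phi_x+\id-J$. The operators $\Pi_m=(d\,\Phi_m+\id-J)/M$ form a POVM, and hence $\Pi_m\le\Phi_m+\id-J\le\Ec_m$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

For $d=2^N$ with $N\ge2$, and an integer $K\ge2$, the Bell code of \cite{BVF} consists of the $M=2^{N-1}K$ vectors
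\[
\tfrac1{\sqrt2}\bigl(\ket{00}+e^{2\pi ik/K}\ket{11}\bigr)\otimes\ket l,\qquad
\tfrac1{\sqrt2}\bigl(\ket{01}+e^{2\pi ik/K}\ket{10}\bigr)\otimes\ket l,
\]
with $0\le k<K$ and $0\le l<2^{N-2}$. Summing the projectors over $k$ cancels the off-diagonal terms, so $\sum_m\Phi_m=(K/2)J=(M/d)J$. This recovers \cite[Props.~1--6]{BVF}.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} rests on Lemma~\ref{lem:test} and on the convexity of one planar set. The decoder never has to be certified as optimal, because \eqref{eq:gap} compares it directly with a lower bound that holds for all codes. For the same reason, the meta-converse never has to be evaluated separately.

The argument also isolates the difference from the classical case. A classical output that lies in several closed spheres and in no open one can be assigned to any of them, so packing and covering always produce a suitable decoder. For projectors that do not commute, $\sum_m\Ec_m\ge\id$ does not imply that $\id$ splits into positive parts below the $\Ec_m$. The tiling condition asks for such a splitting, with each part containing the corresponding open sphere. For a given code and given $t$ and $\mu$, this is a semidefinite feasibility problem. We have not addressed for which other channels and cardinalities tiling codes exist.

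\end{document}
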